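# Optimal Regret under Correlated Bandit Feedback for Every Smoothness Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the correlated bandit model of Azar, Lazaric and Brunskill, rewards may depend on the whole history, but consecutive pulls of an arm earn its mean reward up to a total bias $\Gamma$. Their algorithm attains the iid rate for functions that are Lipschitz around their maximum. We determine how far this phenomenon extends. If the mean-reward function lies in the ball of *any* norm, the minimax regret over $n$ steps is $\Gamma$ times the iid minimax regret over $n/\Gamma$ steps, up to logarithmic factors and an additive $\Gamma$. A single algorithm achieves this. Its regret at each function is governed by a convex program, and we prove a lower bound in terms of the same program at every horizon. The symmetry of the ball is essential. For a general convex class with iid regret $B\ge\sqrt n$, already $\Gamma=1$ can raise the regret to order $\sqrt{nB}$, and we show that this is the worst case up to logarithms.

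## 1 Introduction

We study a learner that repeatedly evaluates an unknown function and tries to earn as much as its maximizer would, when each outcome may depend on everything that happened before. Azar et al. (2014) introduced this $\mathcal X$-armed bandit with correlated feedback. They assume that consecutive pulls of an arm earn its mean reward up to a total expected error $\Gamma$, the mixing time. The main example is policy search along a single trajectory of a Markov decision process (MDP).

Their high-confidence tree algorithm (HCT) has regret $\widetilde O(\Gamma^{2/(d+2)}n^{(d+1)/(d+2)})$, where $d$ is the near-optimality dimension. In $n$, this is the iid rate of Kleinberg et al. (2008) and Bubeck et al. (2011), which suggests that correlated arms are no harder than independent ones. However, under their notion of smoothness each region can be judged from a single arm. With higher derivatives, kernels or linear structure, a learner combines short visits to many arms. Under correlation every such visit is biased, and every change of arm can lose $\Gamma$ units of reward.

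We settle whether correlation is still free for convex classes (Sect. 4.1). The following statements hold up to factors logarithmic in $n$ and in the number of arms.

- For the ball of every norm, correlation only rescales time by $\Gamma$ (Thm. 3). This covers Hölder, Sobolev, Besov, kernel and linear classes at once.
- One algorithm (Sect. 3) attains this rate and adapts to each function. Its regret matches a finite-time lower bound, up to a constant in the radius of the ball (Thms. 1 and 2). To our knowledge, such a result for arbitrary norms is new even for iid rewards.
- For convex classes without symmetry, the worst-case regret is the geometric mean of the horizon and the rescaled iid regret, whenever the latter is at least $\sqrt{\Gamma n}$ (Thms. 4 and 5).

The key observation is that a norm ball contains, with each perturbation that lowers an arm, the opposite one that raises it. A learner that has excluded better arms therefore knows every gap up to a constant factor. An arm with gap $w$ can then be pulled in episodes of $\Gamma/w$ steps without wasting information, so that the loss from switching is comparable to regret that is paid anyway. The remaining bias accumulates when many arms are combined, and we remove it by hiding the length of each episode from the environment. Sect. 5 applies the results to policy search. All proofs are in the appendices.

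## 2 Preliminaries

**The optimization problem.** Let $\mathcal X$ be a set of $K$ arms. At step $t$ the learner pulls $x_t$ and receives $r_t\in[0,1]$. The law of $r_t$ may depend on $x_t$ and on all earlier arms, rewards and contexts. It depends on the learner's private coins only through the arms pulled.

**Assumption 1 (Finite mixing time; Azar et al., 2014).** There are $f:\mathcal X\to[0,1]$ and a known integer $\Gamma\ge1$ such that, after any history of length $t$, pulling any arm $x$ for any number $L$ of steps gives

$$\Big|\,\mathbb E\Big[\sum_{i=1}^{L}(r_{t+i}-f(x))\ \Big|\ \text{history}\Big]\Big|\le\Gamma .$$

We write $f^*=\max f$ and call $\Delta_f=f^*-f$ the *gaps*. The regret is $R_n=nf^*-\sum_{t\le n}r_t$. Throughout, $n\ge2\Gamma$ and

$$m=\lfloor n/\Gamma\rfloor .$$

For a class $\mathcal F$, let $\mathcal R_\Gamma(\mathcal F,n)$ be the minimax expected regret over environments that satisfy Assumption 1 with $f\in\mathcal F$. Let $\mathcal R_{\rm iid}(\mathcal F,n)$ be the same quantity for independent Bernoulli rewards. The letter $c$ denotes absolute constants, and $\widetilde O$ hides polylogarithmic factors.

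A continuous arm space is handled by passing to a finite subset on which every $f\in\mathcal F$ comes within $1/n$ of its maximum. For Hölder functions on a cube this gives $\log K=O(\log n)$.

**Relationship to other models.** For iid rewards, the decision-estimation coefficient (Foster et al., 2021) determines minimax rates for convex classes up to a factor $\log K$, under regularity conditions (Chen et al., 2024). Thm. 5 shows that these rates do not carry over to correlated feedback.

Instance-optimal iid regret is understood asymptotically (Graves and Lai, 1997; Lattimore and Szepesvári, 2017), and in finite time up to additive terms (Wagenmaker and Foster, 2023). Finite-time instance-dependent bounds are known for particular classes (Wang et al., 2019; Shekhar and Javidi, 2022; Potfer and Perchet, 2026). Abélès et al. (2025) treat linear bandits with mixing noise. Under Assumption 1, the noise may also react to the learner's switches, and the resulting loss counts as regret.

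**The function class.** We describe smoothness through the differences between admissible functions.

**Assumption 2 (Structure).** The function $f$ lies in a known compact class $\mathcal F\subset[0,1]^{\mathcal X}$. Moreover $\mathcal F-\mathcal F\subset\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_M$ for known compact convex sets with $\mathcal H_i=-\mathcal H_i$.

For a convex class one can take $M=1$. For $k$-sparse linear functions of $p$ features, one set per support of size $2k$ gives $\log M\le2k\log p$.

A *norm ball* is a class $\frac12+\mathcal B$, where $\mathcal B\subset[-\frac12,\frac12]^{\mathcal X}$ is compact, convex and symmetric. For any seminorm, $\{f\in[0,1]^{\mathcal X}:\|f-\frac12\|\le\rho\}$ is a norm ball.

**The complexity measure.** A *design* is a vector $\mu\in[0,\infty)^{\mathcal X}$. We write $\langle g,h\rangle_\mu=\sum_a\mu(a)g(a)h(a)$, with seminorm $\|\cdot\|_\mu$, and $\mu[g]=\sum_a\mu(a)g(a)$.

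A function $h$ is *$\varepsilon$-confusing* at $f$ if $h(x)-h(y)\ge\Delta_f(x)+\Delta_f(y)+\varepsilon$ for some arms $x,y$. In that case no arm $a$ is good for both $f+h$ and $f-h$:

$$\Delta_{f+h}(a)+\Delta_{f-h}(a)\ \ge\ (f+h)(x)+(f-h)(y)-2f(a)\ \ge\ 2\Delta_f(a)+\varepsilon. \tag{1}$$

**Definition 1 (Exploration cost).** For a set $\mathcal G$ of functions, let

$$C_{\mathcal G}(f,\varepsilon)=\inf\big\{\mu[\Delta_f+\varepsilon]\ :\ \|h\|_\mu\ge1\text{ for every }\varepsilon\text{-confusing }h\in\mathcal G\big\},$$

$$\Psi_{\mathcal G}(f,m)=\sup_{\varepsilon>0}\ \min\{C_{\mathcal G}(f,\varepsilon),\ m\varepsilon\}.$$

This is a finite-resolution version of the Graves–Lai program, and it takes the place of the near-optimality dimension. For $0<\lambda\le1$ and any constant $b$, replacing $\mu$ by $\mu/\lambda^2$ shows that $C_{\lambda\mathcal G}(\lambda f+b,\lambda\varepsilon)=C_{\mathcal G}(f,\varepsilon)/\lambda$. Hence

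$$\Psi_{\lambda\mathcal G}(\lambda f+b,m)\ge\lambda\,\Psi_{\mathcal G}(f,m). \tag{2}$$

## 3 The Random-length Episodic Design algorithm

The algorithm, RED, uses the following parameters.

- There are $\ell=J+1$ levels $j=0,\dots,J$, where $J=\lceil\log_2n\rceil+6$.
- The level probabilities are $p_j=2^{-j-1}$ for $j<J$, and $p_J=2^{-J}$.
- $S$ is the least odd integer with $S\ge8\log(MK^2n\ell)$, and $\Lambda=S\ell^2$.

**Algorithm 1 (RED).** Start with any $\hat f\in\mathcal F$ and $\varepsilon=4$. Repeat the following phase.

1. Let $\hat x$ maximize $\hat f$, and set $w=\Delta_{\hat f}+\varepsilon$.
2. For all $i,x,y$, let $\mathcal A_{i,x,y}=\{h\in\mathcal H_i:12(h(x)-h(y))\ge w(x)+w(y)\}$. Choose a design $\mu$ that minimizes $W=\mu[w]$ subject to $\|h\|_\mu\ge1$ on all these sets.
3. If $\Gamma\Lambda(1+W)>n\varepsilon$, *commit*: pull $\hat x$ until the end.
4. In each nonempty $\mathcal A_{i,x,y}$, take an $h$ that minimizes $\|h\|_\mu$ and form the *test* $u=h/\|h\|_\mu$.
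5. If there are tests, call Sweep $S$ times to obtain $\tilde f_1,\dots,\tilde f_S$. Let $\mathrm{med}_u$ be the median of the numbers $\langle u,\tilde f_k\rangle_\mu$. Replace $\hat f$ by a $g\in\mathcal F$ that minimizes $\max_u|\langle u,g\rangle_\mu-\mathrm{med}_u|$.
6. Halve $\varepsilon$.

**Algorithm 2 (Sweep).** Let $\pi(a)=\mu(a)w(a)/W$ and $Q=\lceil3072\,\ell W\rceil$.

1. Pull $\hat x$ for $\Gamma\lceil1/\varepsilon\rceil$ steps, and let $v$ be the average reward.
2. For $q=1,\dots,Q$:
   - Draw an arm $a_q\sim\pi$ and a level $j_q\sim p$ independently.
   - Pull $a_q$ for an episode of $\Gamma2^{j_q}\lceil1/w(a_q)\rceil$ steps.
   - If $j_q=0$, let $\xi_q$ be the average reward of the episode minus $v$. Otherwise, let $\xi_q$ be that average minus the average over the first half of the episode.
3. Return the function $\displaystyle\tilde f=v+\frac1Q\sum_{q=1}^Q\frac{\xi_q}{\pi(a_q)\,p_{j_q}}\mathbb 1_{a_q}$.

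**The general structure.** A phase starts with estimates $w$ that are within a constant factor of $\Delta_f+\varepsilon$. It computes the cheapest design that would halve the resolution $\varepsilon$. A minimizer exists, since large constant designs are feasible and $w>0$. RED carries out the design unless committing is cheaper.

Phased designs weighted by gaps were used for linear bandits by Wagenmaker et al. (2021). Camilleri et al. (2021) combined sampling from a design with robust means. Separating convex sets by linear tests goes back to Donoho (1994) and Goldenshluger et al. (2015).

**The episodes.** A design may put a tiny mass on each of very many arms, so it cannot be carried out by visiting them all. Sweep samples arms so that every episode costs about $\Gamma\ell$ in expectation. Subtracting $v$ makes the error from sampling arms comparable to the noise within an episode.

The random levels form a multilevel estimator in the sense of Rhee and Glynn (2015), which Dorfman and Levy (2022) used for Markovian gradients. The environment cannot tell the first half of an episode from a complete episode of the level below. The biases therefore telescope, even if the environment reacts to every switch.

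## 4 Theoretical Analysis

### 4.1 Regret Analysis

We first record the accuracy of one episode and of one sweep.

**Lemma 1.** After any history, the average of $\Gamma L$ consecutive rewards of an arm $x$ estimates $f(x)$ with bias at most $1/L$ and mean squared error at most $3/L$.

**Lemma 2.** Consider a sweep in a phase where $\Delta_f(\hat x)\le\varepsilon$ and $\Delta_f+\varepsilon\le2w$, and condition on everything before it. For every $u$ with $\|u\|_\mu=1$,

$$\mathbb P\big(|\langle u,\tilde f-f\rangle_\mu|>3/8\big)\le1/4 .$$

The expected regret of the sweep is at most $c\,\Gamma\ell^2(1+W)$.

**Theorem 1 (Regret bound of RED).** Under Assumptions 1 and 2,

$$\mathbb E R_n\ \le\ c\,\ell\,\Gamma\Lambda\Big(1+\Psi_{24\mathcal H}\Big(f,\frac{n}{\Gamma\Lambda}\Big)\Big)\ =\ \widetilde O\big(\Gamma+\Gamma\,\Psi_{24\mathcal H}(f,m)\big).$$

**Remark (the bound).** There is no additive $\sqrt n$ and no burn-in term polynomial in $K$. For example, if the best arm $x^*$ is unique, give each other arm mass $16(\Delta_f+\varepsilon)^{-2}$ and give $x^*$ the largest of these masses. This shows that $\Psi\le32\sum_{a\ne x^*}1/\Delta_f(a)$, so the regret is polylogarithmic in $n$. Restarting at powers of two makes RED anytime at the cost of one more logarithm.

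**Theorem 2 (Lower bound).** Let $\mathcal G=-\mathcal G$ be nonempty, with $f+\mathcal G\subset[\frac14,\frac34]^{\mathcal X}$. For every $\varepsilon>0$ and every algorithm, some environment satisfies Assumption 1 with a mean in $f+\mathcal G$ and has

$$\mathbb E R_n\ge\frac{\Gamma}{400}\min\{C_{\mathcal G}(f,\varepsilon),\,m\varepsilon\}.$$

For $\Gamma=1$, this environment has independent Bernoulli rewards.

**Remark (the sense of optimality).** The two theorems involve the same quantity, except that Thm. 1 enlarges the perturbations by a constant factor. The range condition can always be met by the rescaling (2). The hard function in Thm. 2 is one that the algorithm fails to distinguish from $f$ while it incurs the regret.

For iid rewards there is also a version at $f$ itself. Suppose that before each of $m$ pulls an algorithm announces a nonnegative upper bound on the gap of its arm, as RED can. Suppose that under each mean in $f+\mathcal G$, all announcements are correct with probability at least $7/8$. Then their expected sum under $f$ is at least $\Psi_{\mathcal G}(f,m)/400$ (Appendix B).

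**Theorem 3 (Correlation is free on norm balls).** Let $\mathcal F=\frac12+\mathcal B$ be a norm ball, and let $\overline\Psi=\sup_{f\in\mathcal F}\Psi_{48\mathcal B}(f,m)$. Then

$$\frac{\Gamma\,\overline\Psi}{c}\ \le\ \Gamma\,\mathcal R_{\rm iid}(\mathcal F,m)\ \le\ \mathcal R_\Gamma(\mathcal F,n)\ \le\ c\,\ell\Lambda\,\Gamma\,(1+\overline\Psi).$$

Here $\ell\Lambda=O(\log^3n\,\log(Kn))$, and the same class appears throughout. Thus every minimax bound for a norm ball under iid rewards transfers to correlated feedback, with the optimal dependence on $\Gamma$.

To compare with HCT, we evaluate $\Psi$ for Hölder smoothness of any order $s>0$. Let $\mathcal X\subset[0,1]^D$, and let $\mathcal B_\rho$ consist of the restrictions to $\mathcal X$ of functions with $C^s(\mathbb R^D)$ Hölder norm at most $\rho$. Let $N_f(r)$ be the largest number of arms with gap at most $r$ and pairwise distances above $r^{1/s}$. Set

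$$\Phi(f,m)=\sup_{r>0}\min\{N_f(r)/r,\ mr\}.$$

**Proposition 1 (Hölder classes).** There is a constant $c'=c'(s,D,\rho)$ such that, for every $f:\mathcal X\to[0,1]$,

$$\Phi(f,m)/c'-\sqrt m\ \le\ \Psi_{\mathcal B_\rho}(f,m)\ \le\ c'\,\Phi(f,m)\log m .$$

In particular, if $\mathcal F\subset\mathcal B_\rho$ and $N_f(r)=O(r^{-d})$ for $r\le1$, then RED has regret $\widetilde O(\Gamma^{1/(d+2)}n^{(d+1)/(d+2)})$.

**Remark (comparison with HCT).** The exponent of $\Gamma$ is halved. Moreover one can always take $d\le D/s$, so the rate keeps improving with the number of derivatives. On the other hand, HCT needs smoothness only relative to the maximum, and that class is not a norm ball.

We now drop symmetry. Call a class *convex around the maximum* if it is a union $\bigcup_x\mathcal F_x$, where each $\mathcal F_x$ is a compact convex set of functions maximized at $x$. Every compact convex class has this form. So does the class defined by the one-sided smoothness condition of HCT.

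**Theorem 4 (Convex classes).** Let $\mathcal F\subset[\frac14,\frac34]^{\mathcal X}$ be convex around the maximum, and let $B=\mathcal R_{\rm iid}(\mathcal F,m)+\sqrt m$. Some algorithm has $\mathbb E\sum_{t\le n}\Delta_f(x_t)=\widetilde O(\Gamma B)$ whenever Assumption 1 holds with $f\in\mathcal F$. Furthermore,

$$\mathcal R_\Gamma(\mathcal F,n)=\widetilde O\big(\Gamma\sqrt{mB}\big).$$

**Theorem 5 (Symmetry is necessary).** For every $B\in[\sqrt m,m]$, there is a compact convex class $\mathcal F\subset[\frac14,\frac34]^{\mathcal X}$ on $O(m)$ arms with

$$\mathcal R_{\rm iid}(\mathcal F,m)\le cB\log m\qquad\text{and}\qquad\mathcal R_\Gamma(\mathcal F,n)\ge\Gamma\sqrt{mB}/32 .$$

**Remark (the source of the loss).** For $\Gamma=1$, regret $\sqrt n$ can become $n^{3/4}$. By the first claim of Thm. 4, the learner can still choose good arms at the iid rate. The extra regret is reward lost while switching.

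### 4.2 Complexity

**Time complexity.** RED has at most $\ell$ phases. Its design problem is convex, and checking a design takes $MK^2$ convex quadratic programs. For convex $\mathcal F$, the update of $\hat f$ is also a convex program. These programs have size polynomial in $K$, so RED is much heavier than HCT, which runs in time $O(n\log n)$.

**Space complexity.** The only data that RED needs from an episode are an arm, a level and one real number. The programs above need additional working space.

**Switching frequency.** With probability at least $1-1/n$, RED uses at most $c\Lambda(1+\Psi_{24\mathcal H}(f,m))$ episodes (Appendix A). Hence, on norm balls, unit switching costs are also free up to logarithms.

## 5 Application to Policy Search in MDPs

Let the arms be policies of an MDP with arbitrary state and action spaces. Suppose that each policy $x$ has an average reward $f(x)$ that does not depend on the initial state, and a bias function $b_x$ of span at most $\Gamma$. By the Poisson equation, running $x$ for $L$ steps from a state $s_0$ has expected excess reward $b_x(s_0)-\mathbb E\,b_x(s_L)$. Assumption 1 therefore holds. Averaging over the hidden state gives the same conclusion for memoryless policies under partial observation.

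Suppose that the policies are indexed by $[0,1]^D$ and that $f$ is Hölder of order $s$. On a fine grid, Prop. 1 bounds the regret against the best policy of the class by

$$\widetilde O\big(\Gamma^{s/(2s+D)}\,n^{(s+D)/(2s+D)}\big).$$

For $\Gamma=1$ this is the iid rate of Liu et al. (2021). It cannot be improved in general. The environment of Thm. 2 is an MDP whose state is a counter and the current reward, and Prop. 1 at $f\equiv\frac12$ gives the matching order.

**Prior regret bounds for policy search.** Azar et al. (2013) treat finite policy sets without structure. HCT and policy zooming (Kar and Singh, 2024) use Lipschitz-type structure. RED can use any known norm bound on the average reward.

## 6 Discussion and Future Work

RED must know $\Gamma$ and the class, so we do not address the adaptation questions raised by Azar et al. (2014). Our bounds hold in expectation, and we have not optimized constants or logarithms. The factor $\log K$ becomes polynomial in the dimension when there are exponentially many arms. For a particular asymmetric class, Thm. 4 leaves the regret anywhere between the iid value and the geometric mean, and a formula for it would be of interest.

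In summary, the equivalence between correlated and independent feedback that HCT exhibits holds for every norm. It fails for general convex classes, by an amount that we have determined up to logarithms.

# Appendices

## A Proof of Thm. 1

Write $\Delta=\Delta_f$ and let $x^*$ maximize $f$. For the analysis, let the algorithm continue past step $n$. The part of an episode that lies within the horizon has a length that is fixed when the episode begins. By Assumption 1, an episode of $L$ pulls of $a$ thus contributes at most $L\Delta(a)+\Gamma$ to $\mathbb ER_n$.

**Proof of Lemma 1.** The bias bound is Assumption 1. Let $z_i$ be the $i$-th reward minus $f(x)$, for $i\le N=\Gamma L$. Assumption 1, applied after step $i$, gives $\mathbb E[z_i\sum_{k>i}z_k]\le\Gamma$. Hence $\mathbb E(\sum_iz_i)^2\le N+2\Gamma N\le3\Gamma N$. Divide by $N^2$. ∎

**Proof of Lemma 2.** Set $Z_q=Wu(a_q)\xi_q/(w(a_q)p_{j_q})$. Then

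$$\langle u,\tilde f-f\rangle_\mu=\frac1Q\sum_qZ_q-\langle u,f-v\rangle_\mu .$$

*Bias.* Condition on everything before episode $q$. Let $y_j(a)$ be the expected average of the next $\Gamma2^j\lceil1/w(a)\rceil$ rewards if $a$ is pulled, and put $y_{-1}(a)=v$. The environment does not observe the level. Hence, given $a_q=a$ and $j_q=j$, the mean of $\xi_q$ is $y_j(a)-y_{j-1}(a)$. Summing over $j$, the conditional mean of $Z_q$ is $\langle u,y_J-v\rangle_\mu$.

Lemma 1 gives $|y_J-f|\le2^{-J}w$. Also $w\le5$, and $W\le4n$ because the phase did not commit. By Cauchy–Schwarz,

$$|\langle u,y_J-f\rangle_\mu|\le2^{-J}\|w\|_\mu\le\frac{\sqrt{20n}}{64n}\le\frac18 .$$

*Variance.* Now condition only on the start of the sweep and on $a_q=a$, $j_q=j$. For $j\ge1$, Lemma 1 gives

$$\mathbb E\xi_q^2\le2(3\cdot2^{-j}+3\cdot2^{1-j})\,w(a)=18\cdot2^{-j}w(a).$$

For $j=0$, the variable $\xi_q$ is the sum of three terms: the error of the episode, $f(a)-f(\hat x)$, and $f(\hat x)-v$. Their second moments are at most $3w(a)$, $\Delta(a)+\varepsilon\le2w(a)$, and $3\varepsilon\le3w(a)$. So $\mathbb E\xi_q^2\le24\cdot2^{-j}w(a)$ for every $j$. Since $p_j\ge2^{-j-1}$,

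$$\mathbb EZ_q^2\le\sum_a\frac{\mu(a)w(a)}{W}\cdot\frac{W^2u(a)^2}{w(a)^2}\cdot48\,\ell\,w(a)=48\,\ell W .$$

The variables $Z_q$ minus their conditional means are martingale differences. Their average therefore has second moment at most $48\ell W/Q\le1/64$. By Chebyshev's inequality, it exceeds $1/4$ in absolute value with probability at most $1/4$. Adding the bias proves the first claim.

*Regret.* The episode on $\hat x$ costs at most $\Gamma\lceil1/\varepsilon\rceil\min\{1,\varepsilon\}+\Gamma\le3\Gamma$. We have $\lceil1/w\rceil\Delta\le3$ and $\sum_jp_j2^j\le\ell$. Each of the other $Q$ episodes thus costs at most $3\Gamma\ell+\Gamma$ in expectation. ∎

**Proof of Thm. 1.** Call a phase *accurate* if, at its start, $e=\hat f-f$ satisfies

$$e(x)-e(y)\le\tfrac12\big(\Delta(x)+\Delta(y)+\varepsilon\big)\qquad\text{for all }x,y. \tag{3}$$

The first phase is accurate because $\varepsilon=4$.

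**Step 1: An accurate phase knows the gaps.** Since $\hat x$ maximizes $\hat f$,

$$\Delta(\hat x)\le e(\hat x)-e(x^*)\le\tfrac12(\Delta(\hat x)+\varepsilon),$$

so $\Delta(\hat x)\le\varepsilon$. We also have

$$\Delta(x)+\varepsilon+e(x^*)-e(x)\ \le\ w(x)\ =\ \Delta(x)+\varepsilon-\Delta(\hat x)+e(\hat x)-e(x).$$

Applying (3) on both sides yields

$$\tfrac12(\Delta+\varepsilon)\le w\le\tfrac32(\Delta+\varepsilon). \tag{4}$$

In particular, Lemma 2 applies.

**Step 2: Its design is nearly optimal.** If $h\in\mathcal A_{i,x,y}$, then $24h$ is $\varepsilon$-confusing by (4). So if $\mu'$ is feasible for $C_{24\mathcal H}(f,\varepsilon)$, then $24^2\mu'$ is feasible in line 2 of RED. Using (4) again,

$$W\le864\,C_{24\mathcal H}(f,\varepsilon). \tag{5}$$

**Step 3: Accuracy is preserved.** Let $h_0$ be the minimizer chosen in $\mathcal A_{i,x,y}$, with test $u$. By convexity, $\langle h_0,h-h_0\rangle_\mu\ge0$ on that set. Hence

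$$\langle u,h\rangle_\mu\ge\|h_0\|_\mu\ge1\qquad\text{for all }h\in\mathcal A_{i,x,y}. \tag{6}$$

Consider an accurate phase that does not commit. By Lemma 2 and the Azuma–Hoeffding inequality, each test satisfies $|\mathrm{med}_u-\langle u,f\rangle_\mu|\le3/8$, except with probability $\exp(-S/8)$. Suppose this holds for all tests. Since $f$ is a candidate in line 5, the new error $e'$ satisfies $|\langle u,e'\rangle_\mu|\le3/4$ for all tests. By (6), $e'$ lies in none of the sets $\mathcal A_{i,x,y}$. This is also true if there are no tests, as the sets are then empty.

However, $e'\in\mathcal H_i$ for some $i$. Therefore, for all $x,y$,

$$e'(x)-e'(y)<\frac{w(x)+w(y)}{12}\le\frac{\Delta(x)+\Delta(y)}8+\frac\varepsilon4 ,$$

which implies (3) at resolution $\varepsilon/2$.

A phase that does not commit has $\varepsilon\ge1/n$, so there are at most $\ell$ phases. All of them are accurate, except with probability $\ell MK^2\exp(-S/8)\le1/n$.

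**Step 4: Bound on the cumulative regret.** The steps from the first inaccurate phase onward contribute at most $1$ in expectation.

Accuracy is determined at the start of a phase. By Lemma 2, an accurate phase that does not commit has conditional expected regret at most $c\,\Gamma\Lambda(1+W)$, and it satisfies $\Gamma\Lambda(1+W)\le n\varepsilon$. An accurate phase that commits costs at most $n\varepsilon+\Gamma$, and it satisfies the reverse inequality. By (5), either kind of phase costs at most

$$\Gamma+c\min\{\Gamma\Lambda(1+W),\,n\varepsilon\}\ \le\ c\,\Gamma\Lambda\Big(1+\Psi_{24\mathcal H}\Big(f,\frac n{\Gamma\Lambda}\Big)\Big).$$

Summing over the phases proves the theorem. A phase that does not commit has at most $S(Q+1)\le c\Lambda(1+W)/\ell$ episodes, so the same sum gives the episode count of Sect. 4.2. ∎

## B Proofs of Thms. 2 and 3

We use the following standard change of measure. Run an algorithm on independent Bernoulli rewards, and stop it within $m$ steps by a rule that depends on its history and coins. Let $T(a)$ be the expected number of rewards observed from $a$ under the mean $g$. If $g'\in[\frac14,\frac34]^{\mathcal X}$, the chain rule bounds the Kullback–Leibler divergence between the stopped histories by $\frac{16}3\|g-g'\|_T^2$. By Pinsker's inequality,

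$$\|g-g'\|_T^2<1/50\quad\Longrightarrow\quad\mathrm{TV}(\mathbb P_g,\mathbb P_{g'})\le1/4. \tag{7}$$

**Proof of Thm. 2.**

**Step 1: Reduction to iid rewards.** Given a mean $g$, cut time into blocks of $\Gamma$ steps. When arm $a$ is pulled at the start of a block, draw one Bernoulli$(g(a))$ variable. Return it throughout the block, whichever arms follow. Assumption 1 holds, since only the rest of the current block is biased.

The arms that start the blocks form an algorithm for iid rewards. The expected regret is at least $\Gamma$ times the regret of that algorithm over $m$ steps. It therefore suffices to treat iid rewards with horizon $m$. The same argument gives, for every class,

$$\mathcal R_\Gamma(\mathcal F,n)\ge\Gamma\,\mathcal R_{\rm iid}(\mathcal F,m). \tag{8}$$

**Step 2: A perturbation that goes undetected.** Let $\psi=\min\{C_{\mathcal G}(f,\varepsilon),m\varepsilon\}$, which we may assume is positive. Let $\tau$ be the first time at which $\sum_{t\le\tau}(\Delta_f(x_t)+\varepsilon)\ge\psi/50$. Then $\tau\le m$.

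Stop after $x_\tau$ is chosen and before its reward is seen. The expected counts $T$ under $f$ satisfy $50\,T[\Delta_f+\varepsilon]<\psi$. Thus $50T$ is infeasible in Definition 1, and some $\varepsilon$-confusing $h\in\mathcal G$ has $\|h\|_T^2<1/50$.

**Step 3: Regret.** By (1), on every history at least one of the two sums $\sum_{t\le\tau}\Delta_{f\pm h}(x_t)$ is at least $\psi/100$. For one of the signs, this event has probability at least $1/2$ under $f$. By (7), it has probability at least $1/4$ under the corresponding mean $f\pm h$. The expected regret under that mean is at least $\psi/400$. ∎

For the remark after Thm. 2, apply (7) to both signs. With probability at least $1-2(\frac18+\frac14)=\frac14$ under $f$, the announcements up to $\tau$ are correct for both $f+h$ and $f-h$. They then sum to at least $\psi/100$.

**Proof of Thm. 3.** The middle inequality is (8). The last is Thm. 1 with $\mathcal H=2\mathcal B$, since $n/(\Gamma\Lambda)\le m$.

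For the first inequality, take $f\in\mathcal F$, and set $f'=\frac12+\frac1{98}(f-\frac12)$ and $\mathcal G=\frac{48}{98}\mathcal B$. Then

$$f'+\mathcal G\subset\tfrac12+\tfrac12\mathcal B\subset\mathcal F\cap[\tfrac14,\tfrac34]^{\mathcal X}.$$

The iid case of Thm. 2 and (2) give

$$\mathcal R_{\rm iid}(\mathcal F,m)\ge\frac{\Psi_{\mathcal G}(f',m)}{400}\ge\frac{\Psi_{48\mathcal B}(f,m)}{98\cdot400}. \qquad∎$$

## C Proof of Prop. 1

In this section, constants may depend on $s$, $D$ and $\rho$.

**Step 1: Upper bound.** Since $\Phi\ge\sqrt m$, we need only consider $\varepsilon\ge1/m$. Split $\mathcal X$ into the $O(\log m)$ layers $\{r/2\le\Delta_f+\varepsilon<r\}$ with $r=2\varepsilon,4\varepsilon,\dots$. Let $k$ be the dimension of the space of polynomials of degree less than $s$.

A maximal packing covers layer $r$ with at most $N_f(r)$ balls of radius $r^{1/s}$. Subdivide these into $O(N_f(r))$ sets $A$ whose radius is smaller by a constant factor. By Taylor's theorem, we can choose this factor so that on each $A$, every $h\in\mathcal B_\rho$ is within $r/(8(k+1))$ of such a polynomial.

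Each $A$ contains at most $k$ arms $a_i$ such that $|P(x)|\le\sum_i|P(a_i)|$ for all such polynomials $P$ and all $x\in A$. To see this, take a basis of the polynomials restricted to $A$, choose arms that maximize the absolute determinant of the evaluation matrix, and apply Cramer's rule.

Give mass $64k/r^2$ to each $a_i$. The resulting design has $\mu[\Delta_f+\varepsilon]=O(\sum_rN_f(r)/r)$. If $\|h\|_\mu<1$, then $\sum_i|h(a_i)|<r/8$ by Cauchy–Schwarz. Hence, for $x\in A$,

$$|h(x)|\le\sum_i|h(a_i)|+r/8<r/4\le(\Delta_f(x)+\varepsilon)/2 .$$

So $h$ is not confusing, and the design is feasible. Since $\varepsilon\le r$ in every layer,

$$\min\{C_{\mathcal B_\rho}(f,\varepsilon),m\varepsilon\}=O\Big(\sum_r\min\{N_f(r)/r,\,mr\}\Big)=O(\Phi\log m).$$

**Step 2: Lower bound.** Fix a smooth $\phi:\mathbb R^D\to[0,1]$, supported in the unit ball, with $\phi(0)=1$. For a large constant $\kappa$ and all $r$ below a constant $r_0$, the bumps $h_z=2r\,\phi((\cdot-z)/(\kappa r^{1/s}))$ lie in $\mathcal B_\rho$.

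From a packing of size $N_f(r)$, keep a constant fraction of the centres so that the supports are disjoint. Discard the one whose support contains $x^*$, if there is one. Each remaining $h_z$ is $r$-confusing, through the pair $(z,x^*)$. A feasible design must therefore put mass at least $1/(4r^2)$ on each support, at a price of at least $r$ per unit of mass. Thus

$$N_f(r)/r=O\big(C_{\mathcal B_\rho}(f,r)+1/r\big).$$

This also holds for $r>r_0$, where $N_f(r)=O(1)$. Since $\min\{1/r,mr\}\le\sqrt m$, we get $\Phi=O(\Psi+\sqrt m)$.

Finally, $N_f(r)=O(r^{-d})$ gives $\Phi=O(m^{(d+1)/(d+2)})$, and Thm. 1 applies with $\mathcal H=\mathcal B_{2\rho}$. ∎

## D Proof of Thm. 4

Step 2 adapts a stopping argument from the theory of the decision-estimation coefficient (Glasgow and Rakhlin, 2023). Step 3 follows the idea of exploration by optimization (Lattimore and Szepesvári, 2020; Foster et al., 2022).

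We may assume $B\le m$. Put $\zeta=B/m$ and $\gamma=250B$. For $\theta\le1$, let $\mathcal F_x^\theta=\{g\in\mathcal F_x:g(x)\ge\theta+4\zeta\}$, which is compact and convex.

**Step 1: Samples.** Fix an integer $b\ge1$. To *sample* an arm $a$, draw $j\sim p$, pull $a$ for $\Gamma b2^j$ steps, and return $Y=\xi/p_j$. Here $\xi$ is defined as in Sweep, with $v=0$. The expected length of a sample is at most $\Gamma b\ell$.

As in Lemma 2, the conditional mean of $Y$ lies in $[0,1]$ and is within $1/n$ of $f(a)$, and $\mathbb EY^2\le36\ell$. Hence $\mathbb E(Y-y)^2\le\sigma^2:=40\ell$ for every $y\in[0,1]$.

**Step 2: A shortfall reveals information.** We claim that for each $g\in[\frac14,\frac34]^{\mathcal X}$, some distribution $\pi$ on arms satisfies

$$\pi[\theta-g]\le\gamma\|g'-g\|_\pi^2\qquad\text{for all }g'\in\textstyle\bigcup_x\mathcal F_x^\theta. \tag{9}$$

If $g^*\ge\theta$, put all mass on a maximizer of $g$. Otherwise, take an iid algorithm with regret at most $B$ on $\mathcal F$. Stop it after the first step $\tau$ at which $\sum_{t\le\tau}(\theta+4\zeta-g(x_t))\ge4B$. Then $\tau\le m$, and the expected counts under $g$ satisfy $T[\theta-g]\le5B$.

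Suppose that some $g'$ as in (9) has $\|g'-g\|_T^2<1/50$. By Markov's inequality and Cauchy–Schwarz, $\sum_{t\le\tau}|g'-g|(x_t)\le\sqrt m\le B$ with probability at least $3/4$ under $g$. On that event, $\sum_{t\le\tau}\Delta_{g'}(x_t)\ge3B$. By (7), the regret under $g'$ is then at least $3B/2$, a contradiction.

So $\|g'-g\|_T^2\ge1/50$ for all such $g'$, and normalizing $T$ gives (9).

**Step 3: A test for the value $\theta$.** Give a weight $\omega_x=1$ to each $x$ with $\mathcal F_x^\theta\ne\emptyset$. The test *rejects* as soon as $\Omega=\sum_x\omega_x\le1/n$. Until then, it repeats the following round.

Set $q_x=\omega_x/\Omega$. For functions $g_x\in\mathcal F_x^\theta$ and a distribution $\pi$, write $\bar g=\sum_xq_xg_x$ and $V=\sum_xq_x\|g_x-\bar g\|_\pi^2$. The quantity $\pi[\theta-\bar g]-\gamma V$ is linear in $\pi$ and concave in $(g_x)$. It therefore has a saddle point, minimizing over $\pi$ and maximizing over $(g_x)$. By (9) with $g=\bar g$, its value is at most $0$.

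At the saddle point, let $\phi_x=1+2\gamma(g_x-\bar g)$. First-order optimality in $g_x$ gives

$$\langle\phi_x,g-g_x\rangle_\pi\ge0\qquad\text{for all }g\in\mathcal F_x^\theta. \tag{10}$$

Direct expansion gives

$$\sum_xq_x\langle\phi_x,f-g_x\rangle_\pi=\pi[f-\bar g]-2\gamma V\le-\pi[\theta-f]-\gamma V,\qquad\sum_xq_x\|\phi_x\|_\pi^2=1+4\gamma^2V. \tag{11}$$

Draw $a\sim\pi$ and sample it to obtain $Y$. With $\eta=1/(16\gamma\sigma^2)$, set

$$z_x=\eta\,\phi_x(a)\,(Y-g_x(a)),\qquad\beta_x=\eta^2\sigma^2\|\phi_x\|_\pi^2+1/n .$$

Multiply $\omega_x$ by the positive number $F_x=(1+z_x+z_x^2)(1+\beta_x)$. This ends the round.

Note that $\eta|\phi_x|\le1$ and $\beta_x\le1$. We show that, with probability at least $1-2/n$, both of the following hold.

(a) If $f^*\ge\theta+4\zeta$, the test never rejects.

(b) For every number $t\le n$ of completed rounds, $\sum_{i\le t}\pi_i[\theta-f]\le A+t\zeta$, where $A=1+(4+\log(Kn^2))/\eta$.

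For (a), we have $f\in\mathcal F_x^\theta$ for some $x$. The inequality $1/(1+z+z^2)\le1-z+z^2$, Step 1 and (10) show that $1/F_x$ has conditional mean at most $1$. So $1/\omega_x$ is a nonnegative supermartingale. By Ville's inequality, it reaches $n$ with probability at most $1/n$.

For (b), Step 1 bounds the conditional mean of $F_x$ by $1+\eta\langle\phi_x,f-g_x\rangle_\pi+4\beta_x$. Average over $q$ and use (11). The terms in $V$ cancel by the choice of $\eta$, and $4\eta\sigma^2=1/(4\gamma)\le\zeta$ because $B^2\ge m$. Hence

$$\Omega_t\exp\Big(\eta\sum_{i\le t}(\pi_i[\theta-f]-\zeta)-4t/n\Big)$$

is a supermartingale. It stays below $Kn$ with probability at least $1-1/n$. Before rejection we have $\Omega_t>1/n$, and the rejecting round adds at most $1$ to the sum. This proves (b).

**Step 4: Searching for $f^*$.** Start with $U=\varepsilon=1$. Repeatedly run the test with $\theta=U-\varepsilon$ for at most $\lceil A/\varepsilon\rceil$ rounds. If it rejects, set $U=\theta$. Otherwise, halve $\varepsilon$. The first $n'=\lceil n/(\Gamma b)\rceil\le2m$ samples cover the horizon, and we consider only these.

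As long as (a) and (b) hold for every call, we have

$$U-4\varepsilon-\zeta\le f^*\le U+4\zeta .$$

The upper bound is preserved by (a). The lower bound is preserved because, by (b), a call that completes all its rounds gives $f^*\ge\theta-\varepsilon-\zeta$.

A halving requires $A/\varepsilon\le2m$, and $A\ge4B$. Hence $\varepsilon\ge\zeta$ throughout, and $\varepsilon$ takes at most $\ell$ values. By the display, each value sees at most nine rejections, so there are at most $10\ell$ calls. A call with $t$ rounds satisfies

$$\sum_{i\le t}\pi_i[\Delta_f]\le t(\varepsilon+4\zeta)+A+t\zeta\le2A+1+5t\zeta .$$

The probability that (a) or (b) fails in one of the first $10\ell$ calls is at most $20\ell/n$. It follows that $\mathbb E\sum_{i\le n'}\pi_i[\Delta_f]\le c\,\ell A=\widetilde O(B)$.

Levels are drawn independently of arms, so

$$\mathbb E\sum_{t\le n}\Delta_f(x_t)=\widetilde O(\Gamma bB),\qquad\mathbb ER_n\le\widetilde O(\Gamma bB)+\Gamma n'.$$

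Take $b=1$ for the first claim and $b=\lceil\sqrt{m/B}\,\rceil$ for the second. ∎

## E Proof of Thm. 5

Let $N=2\lceil\sqrt{mB}\,\rceil$ and $\alpha=\frac14\sqrt{B/m}$, so that $N\alpha\le B$. The arms are $o$, $a_1,\dots,a_N$ and $z_1,\dots,z_N$. For each probability vector $\nu\in\mathbb R^N$, the class contains the function

$$f_\nu(o)=\tfrac12+\tfrac34\alpha,\qquad f_\nu(a_i)=\tfrac12-\tfrac14\nu_i,\qquad f_\nu(z_i)=\tfrac12+\alpha\nu_i .$$

**Step 1: Independent rewards.** Pull each $a_i$ for $c\log m$ steps, and let $\hat\imath$ be the index with the lowest average. This costs $O((N\alpha+1)\log m)$.

If some $\nu_i\ge3/4$, then $a_i$ lies below every other $a_j$ by at least $1/8$. By Hoeffding's inequality, $\hat\imath=i$ with probability at least $1-1/m$, and $z_i$ is optimal. If there is no such $i$, then $o$ is optimal. Running UCB on $\{o,z_{\hat\imath}\}$ for the remaining steps adds $O(\sqrt{m\log m})$. The total is $O(B\log m)$.

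**Step 2: Correlated rewards.** Let the first $\Gamma$ pulls of each arm return $0$, and let later pulls return independent Bernoulli$(f_\nu)$ rewards. Assumption 1 holds. Say that an arm is *opened* at its $(\Gamma+1)$-th pull.

Let $\nu$ be the point mass at a uniformly random index $I$. Couple the run with the one obtained by putting $\nu=0$ in the formulas. The two runs agree until $a_I$ or $z_I$ is opened.

Stop the second run when it has opened $N/2$ arms, or at step $n$ if that comes first. This run is independent of $I$. So with probability at least $1/2$, it has opened neither $a_I$ nor $z_I$. On that event, the true run either opens $N/2$ arms or never opens $z_I$.

Every step has nonnegative conditional expected regret. This regret is at least $1/2$ for each of the first $\Gamma$ pulls of an arm, and at least $\alpha/4$ for every pull of an arm other than $z_I$. Therefore

$$\mathbb ER_n\ge\frac12\min\Big\{\frac{\Gamma N}{4},\ \frac{n\alpha}4\Big\}\ge\frac{\Gamma\sqrt{mB}}{32}. \qquad∎$$
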